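\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Passive Imaging under Arbitrary Interference\\ with Semi-Parametric Prefiltering}
\author{Claude}
\date{Autonomous unpublished manuscript}

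\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a complete Riemannian manifold from one passive record of a wave on a small open set. The wave is driven by white noise and by an interfering source for which no statistical model is available. The interference is compactly supported away from the sensors, but may be coherent, non-stationary, resonant and of growing power. If $\cE(t)$ is its squared $L^2$ norm up to time $t$, we show that the record almost surely determines the manifold whenever $\cI(t)=\int_1^t s\,(s+\cE(s))^{-1}ds$ diverges, and that the Green's function, paired with smooth test functions, can be estimated at the rate $\cI(t)^{-1/2}$ without knowledge of $\cE$. Matching lower bounds show that both the integral test and the rate are sharp, already for small perturbations of Euclidean space, and that uniqueness can fail if arbitrarily weak interference is allowed among the sensors. The method is the prefiltering idea of Simchowitz, Boczar and Recht, with a Fredholm determinant in place of their annihilating polynomial.
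\end{abstract}

\section{Introduction}

Waves generated by uncontrolled noise are used to image the Earth, the Sun and engineered structures. The underlying principle is that long-time correlations of the recorded field contain the Green's function of the medium~\cite{GP}. Its mathematical justifications assume that the sources follow a statistical model, and typically that they are stationary in time and uncorrelated in space.

Real records also contain earthquakes, machinery and persistent monochromatic sources, which obey no such model. Their contribution to the correlations does not average out. Practitioners suppress it by clipping and spectral whitening~\cite{Bensen}, but we know of no theorem that says when the medium can still be recovered. The benchmark result for a single record, due to Helin, Lassas, Oksanen and Saksala~\cite{HLOS}, assumes that white noise is the only source and that the medium is a non-trapping, compactly supported perturbation of Euclidean space. If the medium can store energy, the difficulty is greater still: interference of bounded power can resonate and produce a field that grows without bound.

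A similar obstruction occurs in the identification of marginally stable linear systems. Simchowitz, Boczar and Recht~\cite{SBR} overcame it in finite dimensions. They treat everything except the response to recent random inputs as a semi-parametric error, and shrink that error with a filter fitted to subsampled past outputs.

We use their idea to determine how much interference passive imaging can tolerate. There are two contributions. The first is an estimator that works on every complete manifold under arbitrary interference, with a rate governed by one explicit integral. The second is a set of lower bounds which show that this integral gives the minimax rate and the exact threshold for uniqueness.

\subsection{Problem Statement}

Let $(M,g)$ be a smooth, connected, complete Riemannian manifold without boundary, of dimension $n\ge2$. Write $\Omega=(-\Delta_g)^{1/2}$, and let $W$ be Gaussian white noise on $(0,\infty)\times M$. We consider
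\begin{equation}\label{eq:wave}
(\partial_t^2-\Delta_g)u=\chi W+F,\qquad u(0)=u_0\in H^1(M),\quad \partial_tu(0)=u_1\in L^2(M).
\end{equation}
The \emph{record} is the restriction of one realization of $u$ to $(0,\infty)\times X$, where $X\subset M$ is open and nonempty. It is a distribution, acting on test densities. The observer knows $X$ as a smooth manifold, and knows none of $M,g,\chi,W,F,u_0,u_1$.

\begin{defn}[Source Model]\label{def:model}
The intensity $\chi(t,x)$ is bounded and measurable. For $t\ge1$ and $x\in X$ it equals a function $\chi_X(x)$ with $\inf_X|\chi_X|>0$. The interference $F$ is any function that vanishes on $(0,\infty)\times X$ and satisfies
\[
\cE(t):=\int_0^t\|F(s)\|_{L^2(M)}^2\,ds<\infty\qquad\text{for all }t.
\]
The sources are \emph{localized} if $\chi$ and $F$ vanish for $x$ outside a compact set $K$.
\end{defn}

Only the source $F$ vanishes on $X$; the waves it emits are recorded with everything else. On a closed manifold all sources are localized. We take $\chi,F,u_0,u_1$ to be deterministic. Random choices independent of $W$ are covered by conditioning.

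By Duhamel's formula, the velocity reading $V_t(\psi)=\ip{\partial_tu(t)}{\psi}$ is the Gaussian variable
\begin{equation}\label{eq:V}
\begin{split}
V_t(\psi)={}&\ip{u_1}{\cos(t\Omega)\psi}-\ip{\Omega u_0}{\sin(t\Omega)\psi}+\int_0^t\ip{F(s)}{\cos((t-s)\Omega)\psi}\,ds\\
&+W\big(\one_{s<t}\,\chi(s)\cos((t-s)\Omega)\psi\big).
\end{split}
\end{equation}
This makes sense for all $\psi\in L^2(M)$. For $\psi\in C_c^\infty(X)$ it has a version continuous in $t$, which is obtained by testing the record against the density $\psi\,dV_g$.

Fix an integer $T\ge1$ and real test functions $\psi\in C_c^\infty(X)$ and $\varphi\in C_c^\infty((0,T)\times X)$. Our statistical target is
\begin{equation}\label{eq:theta}
\theta:=\int_0^T\ip{\chi_X^2\varphi(s)}{\cos((T-s)\Omega)\psi}\,ds .
\end{equation}
This is the reading that an active, noiseless experiment with source $\chi_X^2\varphi$ would return at time $T$. These numbers play the part of the Markov parameters in~\cite{SBR}.

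\subsection{Prefiltered Correlation (PF-C)}\label{sec:alg}

The record on $(0,3)\times X$ almost surely determines $g|_X$ (Lemma~\ref{lem:local}). The observer can therefore compute
\[
Y_j:=V_{jT}(\psi),\qquad Z_j:=\ip{u}{(\partial_t^2-\Delta_g)\varphi_j},\qquad \varphi_j(t):=\varphi(t-(j-1)T).
\]
Since $F$ vanishes on $X$, we have $Z_j=W(\chi\varphi_j)$. Thus the noise among the sensors acts as an observed random input, and $\E[Z_jY_j]=\theta$ for $j\ge2$.

Averaging these products is not enough. On a closed manifold, resonant interference of bounded power can make $|Y_j|$ grow like $j$. The products are uncorrelated with variances of order $j^2$, and since $\sum j^{-2}<\infty$, no fixed weighted average of them has vanishing variance.

We therefore filter first. A \emph{filter} is a real sequence $f\in\ell^2$ with $f_0=1$. It acts by $(f*Y)_j=\sum_{i=0}^jf_iY_{j-i}$. For $\lambda>0$ and integers $N,k\ge0$, define
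\begin{align}
\Opt_N(\lambda)&:=\min_f\ \sum_{j=0}^N(f*Y)_j^2+\lambda\|f\|_2^2,\label{eq:opt}\\
\ell_k&:=\min\{\lambda\ge2^k:\Opt_{2^k}(\lambda)\le64\lambda\}.\label{eq:level}
\end{align}
Let $e_j(\lambda)=(f*Y)_j$, where $f$ is the minimizer in $\Opt_{j-1}(\lambda)$. For $j$ in the $k$-th block, $2^k<j\le2^{k+1}$, set
\[
e_j:=e_j(16\ell_k),\qquad \tau_j^2:=c_0\,\ell_k/2^k,\qquad c_0:=2^{60}.
\]
We have not optimized the constants. With $\clip_\tau$ the projection onto $[-\tau,\tau]$, the estimator is
\begin{equation}\label{eq:est}
\that_m:=\frac{\sum_{j=2}^{2^m}\tau_j^{-2}\,Z_j\,\clip_{\tau_j}(e_j)}{\sum_{j=2}^{2^m}\tau_j^{-2}\,\one\{|e_j|\le\tau_j\}},
\end{equation}
or zero if the denominator vanishes. Given a record of length $t\ge T$, we use $\that(t):=\that_m$ with $m=\lfloor\log_2(t/T)\rfloor$.

\begin{thm}[Main Result, Informal]
For localized sources, let
\begin{equation}\label{eq:I}
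\cI(t):=\int_1^t\frac{s}{s+\cE(s)}\,ds .
\end{equation}
Then PF-C has error $O(\cI(t)^{-1/2})$, and the record determines $(M,g)$ if $\cI(\infty)=\infty$. Neither statement can be improved over the class of interferences with a given envelope for $\cE$.
\end{thm}

\subsection{Organization}
Section~\ref{sec:rates} states the upper and lower bounds. Section~\ref{sec:oracle} gives an oracle inequality for PF-C which does not involve the wave equation. Section~\ref{sec:filter} constructs a good filter on every complete manifold, and Section~\ref{sec:related} discusses related work. Proofs not given in the text are in the Appendix. The symbol $\lesssim$ hides universal constants unless stated otherwise.

\section{Rates for Passive Imaging}\label{sec:rates}

The geometry enters our bound through one local quantity. Let $S:=(1+\Omega^2)^n$ and, for compact $K$, let
\[
\kappa:=\|\one_KS^{-1}\|_{\HS}
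\]
be a Hilbert--Schmidt norm on $L^2(M)$. By interior elliptic regularity and Sobolev embedding, $S^{-1}$ maps $L^2(M)$ boundedly into $C(K)$. Hence $\kappa$ is finite, with a bound that depends only on $g$ near $K$.

\begin{thm}[Estimation Rate]\label{thm:rate}
Suppose that the sources are as in Definition~\ref{def:model} and are localized. There is a constant $C$, depending only on upper bounds for $T,\kappa,\|\chi\|_\infty,\|\varphi\|,\|S\psi\|,\|u_1\|$ and $\|\Omega u_0\|$, with the following property. If $\delta\in(0,1)$ and $\cI(t)\ge C\log(4/\delta)$, then with probability at least $1-\delta$,
\[
|\that(t)-\theta|\le\frac{C\log(4/\delta)}{\sqrt{\cI(t)}} .
\]
If $\cI(\infty)=\infty$, then $\that(t)\to\theta$ almost surely. For sources that are not localized, both claims hold with $\cI(t)$ replaced by $\int_1^t(s+\cE(s))^{-1}ds$, and with no dependence on $\kappa$.
\end{thm}

For localized sources, the resulting rates are as follows.
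\[
\begin{array}{c|cccc}
\cE(t)&O(t)&t^{\gamma},\ 1<\gamma<2&t^2&t^2\log t\\\hline
\text{error}&t^{-1/2}&t^{\gamma/2-1}&(\log t)^{-1/2}&(\log\log t)^{-1/2}
\end{array}
\]
In particular, interference of bounded mean power costs only a constant factor, even at resonance. To pass from $\theta$ to the geometry we use a published result.

\begin{thm}[{\cite[Theorem 2]{HLOS}}]\label{thm:HLOS}
Let $(M,g)$ and $X$ be as above. For $h\in C_c^\infty((0,\infty)\times X)$, let $\Lambda_Xh$ be the restriction to $(0,\infty)\times X$ of the solution of $(\partial_t^2-\Delta_g)w=h$ with zero initial data. Then $(X,\Lambda_X)$ determines $(M,g)$ up to isometry.
\end{thm}

\begin{cor}[Recovery of the Manifold]\label{cor:unique}
There is one reconstruction rule, depending only on the smooth manifold $X$, which almost surely maps the record to the isometry class of $(M,g)$ in each of the following cases:
\begin{enumerate}
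\item[(a)] the sources are localized and $\cI(\infty)=\infty$;
\item[(b)] the sources have arbitrary support and $\int_1^\infty(s+\cE(s))^{-1}ds=\infty$.
\end{enumerate}
\end{cor}

\subsection{Sharpness of the threshold}

An \emph{envelope} is a function $\Phi$ on $(0,\infty)$ such that $\Phi(t)/t$ is nondecreasing and at least $1$. Write $\cI_\Phi$ for~\eqref{eq:I} with $\Phi$ in place of $\cE$.

Let $B_R$ be the ball of radius $R$ about the origin of $\R^3$. Our lower bounds use $M=\R^3$, $X=B_1$, $K=\overline{B_2}$, $\chi=\one_X$ and zero initial data. Appendix~\ref{app:lower} constructs pairwise non-isometric metrics $(g_r)_{r\in[1,2]}$ which are non-trapping and are Euclidean on $B_3$ and outside a compact set. Let $\mathfrak F_\Phi$ be the class of interferences that vanish on $X$ and outside $K$ and satisfy $\cE\le\Phi$.

\begin{thm}[Lower Bound]\label{thm:lower}
There are $c>0$ and a triple $(T,\psi,\varphi)$ such that the following holds for every envelope $\Phi$ and every $t\in[1,\infty]$ with $\cI_\Phi(t)<\infty$. Put $\epsilon_t:=c\,(1+\cI_\Phi(t))^{-1/2}$, and consider measurable procedures based on the record up to time $t$.
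\begin{enumerate}
\item[(a)] If $0<|r-r'|\le\epsilon_t$, then every test between $g_r$ and $g_{r'}$ errs with probability at least $1/4$, for one of the two metrics and some $F\in\mathfrak F_\Phi$.
\item[(b)] Every estimator of $\theta$ has error at least $\epsilon_t$ with probability at least $1/4$, for some $g_r$ and some $F\in\mathfrak F_\Phi$.
\end{enumerate}
\end{thm}

The constant in Theorem~\ref{thm:rate} is uniform over these models, so $\cI_\Phi(t)^{-1/2}$ is the minimax rate. Part (a) with $t=\infty$, together with Corollary~\ref{cor:unique}, gives the exact threshold.

\begin{cor}[Integral Test]
Let $\Phi$ be an envelope. One record almost surely determines every complete manifold, under all localized sources with $\cE\le\Phi$, if and only if
\[
\int_1^\infty\frac{t}{\Phi(t)}\,dt=\infty .
\]
\end{cor}

Thus $\Phi(t)=t^2\log t$ can be tolerated for large $t$, and $t^2(\log t)^{1+\epsilon}$ cannot. The requirement that $F$ vanish on $X$ cannot be dropped either.

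\begin{thm}[Interference among the Sensors]\label{thm:inside}
For any $r\ne r'$ there are random sources $F,F'$, supported in $K$ but not vanishing on $X$, and independent of $W$, such that the infinite records under $(g_r,F)$ and $(g_{r'},F')$ have the same law. Both sources satisfy $\limsup_{t\to\infty}\cE(t)/t\le C|r-r'|$ almost surely, with $C$ independent of $r,r'$.
\end{thm}

These lower bounds concern the class of all complete manifolds. A smaller class, such as closed manifolds, may tolerate more interference. We do not claim sharpness for sources that are not localized, and we give no rate for the geometric step in Theorem~\ref{thm:HLOS}.

\section{Oracle Inequality for Prefiltered Correlation}\label{sec:oracle}

Let $\cF_j$ be generated by $W$ up to time $jT$, and let $\zeta_j$ be the contribution to $Y_j$ of the white noise in the time window $((j-1)T,jT)$. By~\eqref{eq:V}, the sequence $(Y_j)$ is adapted, and for $j\ge2$,
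\begin{equation}\label{eq:semi}
\begin{gathered}
Y_j=\zeta_j+d_j,\qquad d_j\text{ is }\cF_{j-1}\text{-measurable},\\
(Z_j,\zeta_j)\text{ is centered Gaussian, }\cF_j\text{-measurable and independent of }\cF_{j-1},\\
\E[Z_j\zeta_j]=\theta,\qquad \E[Z_j^2]=\sigma_Z^2 .
\end{gathered}
\end{equation}
Here $\sigma_Z=\|\chi_X\varphi\|$. This is a scalar form of the semi-parametric model of~\cite{SBR}. In this section we assume only~\eqref{eq:semi}, with no bound on $d_j$.

Replacing $Y_j$ by $e_j$ changes only the predictable term $d_j$. The following deterministic lemma shows that most residuals are small whenever some fixed filter does well in hindsight.

\begin{lem}[Residuals of the Learned Filter]\label{lem:rls}
For every real sequence $(Y_j)$, every $\lambda>0$ and every $N\ge1$, there are $w_1,\dots,w_N\in(0,1]$ with
\[
\sum_{j=1}^Nw_j\,e_j(\lambda)^2\le\Opt_N(\lambda),\qquad \prod_{j=1}^Nw_j^{-1}\le\big(\Opt_N(\lambda)/\lambda\big)^N .
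\]
\end{lem}

The second bound uses the Toeplitz structure of the regression. It does not involve the size of the unfiltered readings, although the filter has as many coefficients as there are samples.

\subsection{Statement of the Oracle Inequality}

The accuracy of PF-C is controlled by the observable quantity $A_m:=\sum_{k=0}^m4^k/\ell_k$.

\begin{thm}[PF-C Oracle Inequality]\label{thm:oracle}
Assume~\eqref{eq:semi}, and let $\sigma:=\sigma_Z+|\theta|$.
\begin{enumerate}
\item[(a)] For every $\alpha\ge4$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\that_m-\theta|\lesssim\sigma\sqrt{\log(2/\delta)/\alpha}\qquad\text{for all $m$ with }A_m\ge\alpha .
\]
\item[(b)] For every filter with $\|f\|_2^2\le63$, we have $\ell_k\le2^k+\sum_{j=0}^{2^k}(f*Y)_j^2$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof Sketch:} By Gaussian integration by parts, clipping multiplies the conditional mean of $Z_je_j$ by the probability of not being clipped. The denominator of~\eqref{eq:est} compensates for this exactly, so a sudden burst of interference causes no bias. Lemma~\ref{lem:rls} shows that half of the residuals in a block are unclipped, unless $\ell_k$ jumps during that block. Jumps can remove only a constant fraction of $A_m$. The full proof is in Appendix~\ref{app:oracle}.

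\section{Bounding $\Opt$ on a Complete Manifold}\label{sec:filter}

It remains to exhibit one good filter. In~\cite{SBR} this is a polynomial that vanishes at the eigenvalues on the unit circle, and its cost is exponential in their number. A wave group may have infinitely many such eigenvalues, and continuous spectrum as well. The following lemma makes no assumption on the spectrum. We identify a filter with its power series, and complexify real Hilbert spaces when needed.

\begin{lem}[Determinant Filter]\label{lem:det}
Let $U$ be an orthogonal operator on a real Hilbert space $H$, let $b\in H$, and let $G:H\to H'$ be Hilbert--Schmidt. There is a filter $f$ such that, for all $|z|<1$,
\begin{gather*}
|f(z)|\le e^2,\qquad \|f(z)\,G(I-zU)^{-1}b\|\le e^2\|G\|_{\HS}\|b\|,\\
(1-|z|^2)\,\|f(z)(I-zU)^{-1}b\|^2\le e^4\|b\|^2 .
\end{gather*}
\end{lem}

\begin{proof}
By homogeneity we may assume that each of $\|b\|$ and $\|G\|_{\HS}$ is $0$ or $1$. A bound whose right side is zero is trivial. Define $J:H\to H'\oplus\mathbb C$ by $Jv=(Gv,\ip vb)$, and put
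\[
\Theta(z):=J(I+zU)(I-zU)^{-1}J^*,\qquad P(z):=\det(I+\Theta(z)).
\]
Since $\|J\|_{\HS}^2\le2$, the function $\Theta$ is analytic in trace norm. So $P$ is analytic, it is real for real $z$, and $1\le P(0)=\det(I+JJ^*)\le e^2$. Unitarity of $U$ gives
\[
\Rea\Theta(z)=(1-|z|^2)\,J\big((I-zU)^{-1}\big)^*(I-zU)^{-1}J^*\succeq0 .
\]
As $\det(I+Q)\ge1+\tr Q$ for trace class $Q\succeq0$, it follows that
\begin{equation}\label{eq:deB}
|P|^2=\det(I+2\Rea\Theta+\Theta^*\Theta)\ge1+2\tr\Rea\Theta+\|\Theta\|_{\HS}^2 .
\end{equation}
Set $f:=P(0)/P$. It has real coefficients, $f(0)=1$ and $|f|\le e^2$.

Note that $J^*(0,1)=b$. The $H'$-component of $\Theta(z)(0,1)$ is therefore $2G(I-zU)^{-1}b-Gb$, and so
\[
\|G(I-zU)^{-1}b\|\le\tfrac12(\|\Theta(z)\|+1)\le|P(z)| .
\]
Evaluating $\Rea\Theta$ at $(0,1)$ gives $(1-|z|^2)\|(I-zU)^{-1}b\|^2\le\tr\Rea\Theta(z)\le|P(z)|^2$. The two remaining bounds follow from $|fP|\le e^2$.
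\end{proof}

For the wave equation, restriction to $K$ is not Hilbert--Schmidt. It becomes so once we borrow smoothness from the test function, by writing $\psi=S^{-1}(S\psi)$. Appendix~\ref{app:energy} carries this out and proves the following bound.

\begin{prop}[Filtered Energy Bound]\label{prop:energy}
Let $q:=(u_1,\Omega u_0)$. For localized sources there is a deterministic filter with $\|f\|_2^2\le e^4<63$ such that, for all $N\ge1$,
\[
\E\sum_{j=0}^N(f*Y)_j^2\lesssim\|S\psi\|^2\Big(N\|q\|^2+T\kappa^2\big(N\|\chi\|_\infty^2+\cE(NT)\big)\Big).
\]
For sources with arbitrary support, the same holds with $N$ in place of $\kappa^2$.
\end{prop}

After filtering, the readings depend on localized sources with finite $L^2$ gain, as they would in a damped medium. The filter depends on the unknown manifold, but PF-C never needs to know it.

\section{Related Work}\label{sec:related}

The mathematical theory of passive imaging is surveyed by Garnier and Papanicolaou~\cite{GP}; see also~\cite{BGP,CdV}. The closest work to ours is~\cite{HLOS}. It treats $F=0$, zero initial data and a smooth, spatially compactly supported $\chi$, for non-trapping metrics on $\R^n$, $n\ge3$, that are Euclidean outside a compact set. Its Corollary~1 is a special case of Corollary~\ref{cor:unique}, after shrinking $X$ and absorbing the volume density into $\chi$. We use its deterministic uniqueness theorem unchanged. Our lower bounds hold within its class of metrics. The papers~\cite{HLO,BHKOR} study white noise sources whose realization is observed.

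Other work removes different assumptions on the sources. Feizmohammadi and Krupchyk~\cite{FK} treat unknown initial data on closed manifolds, under geometric hypotheses. M\"uller and Hohage~\cite{MH} eliminate unknown mean-zero random sources from exact time-harmonic covariance data on two surfaces, and recover a potential. As far as we know, no earlier result covers a single record with persistent, unmodeled interference.

Semi-parametric regression on prefiltered, subsampled outputs is due to~\cite{SBR}. Random inputs were used against arbitrary noise earlier, for example in~\cite{GoP}. Bakshi, Liu, Moitra and Yau~\cite{BLMY} obtained polynomial bounds for well-conditioned, finite-dimensional, marginally stable systems with stochastic noise.

Several of our tools are classical. Inequality~\eqref{eq:deB} comes from trace class scattering theory, where it is used to show that sandwiched resolvents have boundary values~\cite{deB,Yaf}. The recursive identity and the determinant potential behind Lemma~\ref{lem:rls} are standard in least squares~\cite{Pla,LW}. Clipping goes back to Huber~\cite{Hub}, and its effect on Gaussian correlations to Bussgang~\cite{Bus}. The lower bounds combine Le Cam's two-point method with non-radiating sources~\cite{BC}. Theorem~\ref{thm:inside} is a wave analogue of the non-identifiability of Gaussian errors-in-variables models~\cite{Rei}.

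\appendix
\section*{Preface to the Appendix}
Appendix~\ref{app:main} derives the upper bounds from Theorem~\ref{thm:oracle} and Proposition~\ref{prop:energy}. Appendix~\ref{app:lower} proves the lower bounds. Appendices~\ref{app:oracle} and~\ref{app:energy} prove the results of Sections~\ref{sec:oracle} and~\ref{sec:filter}, and do not depend on the first two.

\section{Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor:unique}}\label{app:main}

\subsection{The metric among the sensors}

\begin{lem}\label{lem:local}
The record on $(0,3)\times X$ almost surely determines $g|_X$, by a rule that depends only on $X$.
\end{lem}

\begin{proof}
Work in a chart of $X$, where $dV_g=\varrho\,dx$. Fix a point $x_0$, a covector $\xi\ne0$ and a nonzero real $h\in C_c^\infty(\R^n)$. Put $\omega=|\xi|_{g(x_0)}$ and
\[
\psi_\epsilon(x):=\varrho(x)^{-1}\epsilon^{-n/4}\,h\Big(\frac{x-x_0}{\sqrt\epsilon}\Big)\cos\frac{\xi\cdot(x-x_0)}{\epsilon}.
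\]
The density $\psi_\epsilon dV_g$ does not involve $g$, so $V_t(\psi_\epsilon)$ is observable. Constants in this proof may depend on everything except $\epsilon$.

The norm $\|\psi_\epsilon\|$ has a positive limit as $\epsilon\to0$. Direct differentiation gives $\|(\epsilon^2\Omega^2-\omega^2)\psi_\epsilon\|=O(\sqrt\epsilon)$. Since $y\mapsto\cos\sqrt y$ is Lipschitz on $[0,\infty)$, the spectral theorem gives $\|(\cos(\epsilon\Omega)-\cos\omega)\psi_\epsilon\|=O(\sqrt\epsilon)$.

In $V_{2+\epsilon}(\psi_\epsilon)+V_{2-\epsilon}(\psi_\epsilon)-2V_2(\cos(\epsilon\Omega)\psi_\epsilon)$, the addition formulas cancel the initial data and all sources before time $2-\epsilon$. What remains has $L^2(\mathbb P)$-norm $O(\sqrt\epsilon)$. Also, $V_2$ is bounded from $L^2(M)$ to $L^2(\mathbb P)$. Hence
\[
r_\epsilon:=V_{2+\epsilon}(\psi_\epsilon)+V_{2-\epsilon}(\psi_\epsilon)-2\cos\omega\;V_2(\psi_\epsilon)\qquad\text{satisfies}\qquad \E r_\epsilon^2=O(\epsilon).
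\]
By finite speed of propagation, there is $s_0\in(0,1)$ such that $\cos(s\Omega)\psi_\epsilon$ is supported in $X$ for $0\le s\le s_0$ and small $\epsilon$. Since $\int_0^{s_0}\cos^2(sy)\,ds\ge s_0/4$ for every real $y$,
\[
\operatorname{Var}V_2(\psi_\epsilon)\ge\inf_X\chi_X^2\int_0^{s_0}\|\cos(s\Omega)\psi_\epsilon\|^2ds\ge\frac{s_0}4\inf_X\chi_X^2\;\|\psi_\epsilon\|^2 .
\]
As $V_2(\psi_\epsilon)$ is Gaussian, $\mathbb P(|V_2(\psi_\epsilon)|\le\epsilon^{1/8})=O(\epsilon^{1/8})$. Moreover $\mathbb P(|r_\epsilon|>\epsilon^{1/4})=O(\epsilon^{1/2})$. By Borel--Cantelli, along $\epsilon=2^{-l}$,
\[
\frac{V_{2+\epsilon}(\psi_\epsilon)+V_{2-\epsilon}(\psi_\epsilon)}{2V_2(\psi_\epsilon)}\longrightarrow\cos|\xi|_{g(x_0)}\qquad\text{almost surely.}
\]
Apply this to rational $x_0,\xi$ in a countable atlas. By continuity we obtain the function $\cos|\xi|_{g(x)}$, whose Hessian at $\xi=0$ is $-g(x)^{-1}$.
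\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Constants $C_i$ here depend only on the quantities listed in the theorem. Note that $\sigma\le\|\chi\|_\infty\|\varphi\|(1+\sqrt T\|\chi\|_\infty\|\psi\|)$. In the localized case put
\[
L_k:=2^k+\cE(2^kT),\qquad I_m:=\sum_{k=0}^m4^k/L_k .
\]
Let $f$ be the filter of Proposition~\ref{prop:energy}, and let $R_k:=2^k+\sum_{j\le2^k}(f*Y)_j^2$. Then $\E R_k\le C_1L_k$, and $\ell_k\le R_k$ by Theorem~\ref{thm:oracle}(b). The Cauchy--Schwarz inequality gives
\[
A_m\ge\frac{I_m}{Q_m},\qquad Q_m:=\frac1{I_m}\sum_{k=0}^m\frac{4^k}{L_k}\cdot\frac{R_k}{L_k},\qquad \E Q_m\le C_1 .
\]
The variable $Q_m$ is a nonnegative combination of squares of Gaussian variables, which may be non-centered or constant. Minkowski's inequality therefore gives $\|Q_m\|_{L^p}\lesssim p\,\E Q_m$ for $p\ge1$. By Markov's inequality with $p=\log(4/\delta)$, with probability at least $1-\delta/2$,
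\begin{equation}\label{eq:Alow}
A_m\ge\alpha:=\frac{I_m}{C_2\log(4/\delta)} .
\end{equation}
The part of the integral~\eqref{eq:I} over $[2^kT,2^{k+1}T]$ is at most $2T^24^k/L_k$. Hence $\cI(t)\le T+2T^2I_m$ for $m=\lfloor\log_2(t/T)\rfloor$. If $C$ is large, the hypothesis on $\cI(t)$ thus implies $t\ge\max\{3,T\}$, $I_m\ge\cI(t)/(4T^2)$ and $\alpha\ge4$. Theorem~\ref{thm:oracle}(a), with failure probability $\delta/2$, gives the stated bound.

If $\cI(\infty)=\infty$, then $A_m\to\infty$ in probability by~\eqref{eq:Alow}, and almost surely because $A_m$ is nondecreasing. Apply Theorem~\ref{thm:oracle}(a) with $\alpha=4l^2$ and $\delta=2^{-l}$ for $l=1,2,\dots$. Borel--Cantelli gives $\that_m\to\theta$ almost surely.

For arbitrary support, take $L_k=2^k(2^k+\cE(2^kT))$ and use $\int_1^t(s+\cE(s))^{-1}ds\le T+TI_m$. The rest is unchanged.\qed

\subsection{Proof of Corollary~\ref{cor:unique}}

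Recover $g|_X$ by Lemma~\ref{lem:local}. Run PF-C for every integer $T\ge1$ and for all $\psi,\varphi$ in fixed countable dense families of test functions. Almost surely, all these estimates converge to the values~\eqref{eq:theta}. By density and continuity in $t$, the limits determine $\chi_X^2\one_X\cos(t\Omega)\one_X$ for all $t\ge0$. Setting $t=0$ gives $\chi_X^2$, which we divide out. Integrating in $t$ gives $\one_X\Omega^{-1}\sin(t\Omega)\one_X$, and Duhamel's formula gives $\Lambda_X$. Theorem~\ref{thm:HLOS} completes the proof.\qed

\section{Lower Bounds for Passive Imaging}\label{app:lower}

We construct a scatterer whose echo is smooth, and then hide the echo behind interference that never reaches the scatterer. In this appendix, $\lesssim$ may depend on the fixed metric $g$ and on fixed cutoffs.

\subsection{A scatterer with a smooth echo}

Let $B'$ be a unit ball with center $x'$, where $|x'|=10$. Let $g$ be a smooth, non-flat metric on $\R^3$ that is Euclidean outside a compact subset of $B'$. Choose it so close to the Euclidean metric in $C^1$ that every unit-speed geodesic crosses $B'$ in time less than $3$ and turns by less than $1/10$ radian. A straight ray that leaves $B'$ does not re-enter it, so $g$ is non-trapping. A ray from $B_3$ to $\overline{B'}$ makes an angle of at most $\arcsin(2/5)$ with $x'$, so $x\cdot x'$ keeps increasing after the ray is deflected. Consequently, for both $g$ and the Euclidean metric,
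\begin{equation}\label{eq:noreturn}
\text{no geodesic that travels from $B_3$ to $\overline{B'}$ returns to $B_3$.}
\end{equation}

We use Vainberg's local decay theorem~\cite{Vai}, in the form given in~\cite[Theorem~4 and Lemma~3]{HLOS}. It states the following for a non-trapping metric on $\R^3$ that is Euclidean outside a compact set. For every $R$ there is $\beta>0$ such that each smooth solution of the homogeneous wave equation with Cauchy data supported in $B_R$ satisfies $\|w(t)\|_{L^2(B_R)}=O(e^{-\beta t})$.

Let $D(t,x,y)$ be the kernel of $\Omega^{-1}\sin(t\Omega)$ for $g$ minus the Euclidean kernel, extended by zero to $t<0$.

\begin{lem}\label{lem:echo}
On $\R\times B_2\times B_2$, the kernel $D$ is smooth and vanishes for $t\le6$. For some $\beta>0$, each of its derivatives is $O(e^{-\beta t})$.
\end{lem}

\begin{proof}
Let $h$ be a distribution supported in $\overline{B_2}$. Let $w$ and $w_0$ be the waves with Cauchy data $(0,h)$ for $g$ and for the Euclidean metric, and let $v=w-w_0$. Then $v=0$ for $|t|\le6$, and $v$ solves the Euclidean wave equation outside $B'$.

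Suppose that $v$ has a wave front point over $(t,x)$ with $t>0$ and $x\in B_3$. By propagation of singularities, the backward ray from this point must reach $\overline{B'}$ at a positive time, since otherwise it would enter the region where $v=0$. By~\eqref{eq:noreturn}, its backward continuation in either metric misses $B_3$ at time zero. So the point is in the wave front set of neither $w$ nor $w_0$, which is a contradiction. Hence $v$ is smooth on $(0,\infty)\times B_3$.

For the decay, choose $t_0$ such that all unit-speed $g$-geodesics from $B_3$ stay outside $B_{15}$ from time $t_0$ on. Let $w_1$ be the Euclidean wave with the same Cauchy data as $w$ at $t_0$. Its singularities follow the same outgoing rays, so it is smooth on $[t_0,\infty)\times B_{14}$. By Huygens' principle it vanishes on $B_{14}$ after a time $t_1$ independent of $h$.

Take $\eta_1\in C_c^\infty(B_{13})$ equal to $1$ on $B_{12}$, and put $w_2=w-(1-\eta_1)w_1$. This function has smooth, compactly supported Cauchy data at $t_0$. Moreover, $(\partial_t^2-\Delta_g)w_2$ is smooth and supported in $[t_0,t_1]\times B_{13}$. After time $t_1$, therefore, $w_2$ is a smooth $g$-wave with data in a fixed ball. The decay theorem applies to all its time derivatives, and interior elliptic regularity controls the spatial derivatives. On $B_3$ we have $w=w_2$, and $w_0=0$ for $t>6$. Thus every derivative of $v$ is $O(e^{-\beta t})$ on $\overline{B_2}$, with $\beta$ independent of $h$.

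By the closed graph theorem, for all $s$ and $k$, the map $h\mapsto e^{\beta t}v$ is bounded from the $H^{-s}$ distributions supported in $\overline{B_2}$ to $C_b^k([0,\infty)\times\overline{B_2})$. Apply this to $\delta_y$ and its derivatives in $y$.
\end{proof}

For $r\in[1,2]$, let $g_r$ have coefficients $g_{ij}(x/r)$. It is isometric to $r^2g$. The maximum norm of its curvature is thus a positive multiple of $r^{-2}$, so these metrics are pairwise non-isometric. By scaling, the echo kernel of $g_r$ is
\begin{equation}\label{eq:scale}
D_r(t,x,y)=r^{-2}D(t/r,x/r,y/r).
\end{equation}

\subsection{Non-radiating interference}

Fix $r\ne r'$. Let $\mathcal H$ be the Hilbert space with squared norm $\int_0^\infty(1+t)^2\|b(t)\|_{H^1(B_2)}^2dt$. Define $\mathcal D:L^2((0,1)\times X)\to\mathcal H$ by
\[
(\mathcal Dh)(t,x)=\int_0^1\!\!\int_X(D_{r'}-D_r)(t-s,x,y)\,h(s,y)\,dy\,ds .
\]
By Lemma~\ref{lem:echo} and~\eqref{eq:scale}, the kernel is a smooth $\mathcal H$-valued function of $(s,y)$ near $[0,1]\times\overline X$, and each of its $C^k$ norms is $O(|r-r'|)$. Multiply it by a cutoff and expand in a Fourier series in $(s,y)$. This writes $\mathcal D$ as an absolutely convergent sum of rank-one operators, so its trace norm $\nu$ satisfies
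\[
\nu\lesssim|r-r'| .
\]
By Theorem~\ref{thm:HLOS}, $\nu>0$. Take a singular value decomposition $\mathcal Dh_l=s_lb_l$, with $(h_l)$ and $(b_l)$ orthonormal, $s_l>0$ and $\sum_ls_l=\nu$. Each $b_l$ solves the Euclidean wave equation in $B_2$ and vanishes for $t\le6$.

For an array $p=(p_{jl})_{j\ge1,\,l}$ with square-summable rows, put
\[
b[p](t):=\sum_{j,l}p_{jl}\,b_l(t-j+1).
\]
Fix $\eta\in C_c^\infty(B_2)$ equal to $1$ near $\overline X$, and define
\[
F[p]:=(\partial_t^2-\Delta)(\eta\,b[p])=-2\nabla\eta\cdot\nabla b[p]-(\Delta\eta)\,b[p].
\]
This source vanishes on $X$ and outside $K$. In every metric of the family it generates the same wave $\eta\,b[p]$, so it adds $b[p]$ to the record. Only the rows $j\le t$ matter up to time $t$. The Cauchy--Schwarz inequality in $j$, with the weights in the norm of $\mathcal H$, gives
\begin{equation}\label{eq:Fenergy}
\int_0^t\|F[p](s)\|^2ds\lesssim\sum_{j\le t}\sum_lp_{jl}^2 .
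\end{equation}

Finally, let $u_r[\mathcal S]$ denote the record produced in the metric $g_r$ by a source $\mathcal S$ supported in $X$. Let $x_{jl}$ be the pairing of $\mathcal S$ with $h_l(\cdot-j+1)$. Splitting time into unit windows gives
\begin{equation}\label{eq:diff}
u_{r'}[\mathcal S]=u_r[\mathcal S]+b[(s_lx_{jl})]\qquad\text{on }(0,\infty)\times X .
\end{equation}
This holds for locally square-integrable $\mathcal S$. It also holds for $\mathcal S=\one_XW$, because $\mathcal D$ is Hilbert--Schmidt. In that case the coordinates are independent standard Gaussians, which we denote by $\omega_{jl}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\gamma_{jl}$ be independent standard Gaussians, independent of $W$. For a small constant $c_1>0$, use the random interference $F[p]$ with
\[
p_{jl}:=\sigma_j\sqrt{s_l/\nu}\;\gamma_{jl},\qquad \sigma_j^2:=c_1\Phi(j)/j .
\]
The variables $\rho_j=\sum_l(s_l/\nu)\gamma_{jl}^2$ are i.i.d.\ with mean $1$. By~\eqref{eq:Fenergy} and the monotonicity of $\Phi(t)/t$,
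\[
\cE(t)\lesssim c_1\Phi(t)\,\sup_{N\ge1}\frac1N\sum_{j\le N}\rho_j .
\]
By the maximal ergodic inequality, the supremum exceeds $8$ with probability at most $1/8$. Fix $c_1$, independently of $r,r',\Phi$, so that $F[p]\in\mathfrak F_\Phi$ with probability at least $7/8$.

By~\eqref{eq:diff}, the records under $g_r$ and $g_{r'}$ are
\[
u_r[\one_XW]+b[p]\qquad\text{and}\qquad u_r[\one_XW]+b[(p_{jl}+s_l\omega_{jl})].
\]
They are the same function of $W$ and an array. Given $W$, the two arrays are Gaussian with the same covariance and different means. By the chain rule and data processing, the Kullback--Leibler divergence between the records up to time $t$ is at most
\[
\frac12\sum_{j\le t}\sum_l\frac{s_l^2}{\sigma_j^2s_l/\nu}=\frac{\nu^2}{2c_1}\sum_{j\le t}\frac j{\Phi(j)}\lesssim|r-r'|^2\,(1+\cI_\Phi(t)).
\]
The last step uses that $s/\Phi(s)$ is nonincreasing, and is at most both $1$ and $2s/(s+\Phi(s))$.

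For small $c$, Pinsker's inequality bounds the total variation distance by $1/4$. Every test then errs with probability at least $3/8$ under one of the two metrics. Discard the event $F[p]\notin\mathfrak F_\Phi$ and average over $p$. This leaves a deterministic $F\in\mathfrak F_\Phi$ with error probability at least $1/4$, which proves (a).

For (b), the argument for Corollary~\ref{cor:unique} shows that the values~\eqref{eq:theta} determine the isometry class. So for some $(T,\psi,\varphi)$, the function $r\mapsto\theta(r)$ is not constant. It is smooth by~\eqref{eq:scale}, so $|\theta'|$ is bounded below on some interval. Choose $r,r'$ in that interval, at a distance equal to a small constant times $(1+\cI_\Phi(t))^{-1/2}$. Apply (a) to the test that selects whichever of $\theta(r),\theta(r')$ is nearer to the estimate. Decreasing $c$ gives (b).\qed

\subsection{Proof of Theorem~\ref{thm:inside}}

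Let $\gamma_{jl},\gamma'_{jl}$ be independent standard Gaussians, independent of $W$. Define
\[
F_{\rm in}(t):=\sum_{j,l}\sqrt{s_l}\,\gamma_{jl}\,h_l(t-j+1),\qquad p_{jl}:=\sqrt{s_l}\,(1+s_l)\gamma_{jl},\qquad p'_{jl}:=\sqrt{s_l+s_l^2}\;\gamma'_{jl},
\]
and take $F=F_{\rm in}+F[p]$ and $F'=F_{\rm in}+F[p']$. By~\eqref{eq:Fenergy} and the strong law of large numbers, both sources satisfy $\limsup\cE(t)/t\lesssim\nu(1+\nu)^2\lesssim|r-r'|$.

The total source in $X$ is $\mathcal S=\one_XW+F_{\rm in}$, with coordinates $x_{jl}=\omega_{jl}+\sqrt{s_l}\gamma_{jl}$. Put
\[
p''_{jl}:=p_{jl}-s_lx_{jl}=\sqrt{s_l}\,\gamma_{jl}-s_l\omega_{jl}.
\]
These variables are independent, with variances $s_l+s_l^2$. They are uncorrelated with all the coordinates $x_{jl}$ and with the part of $W$ orthogonal to the $h_l$. So $p''$ is independent of $\mathcal S$ and has the same law as $p'$. By~\eqref{eq:diff}, the record under $(g_r,F)$ is
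\[
u_r[\mathcal S]+b[p]=u_{r'}[\mathcal S]+b[p''],
\]
while the record under $(g_{r'},F')$ is $u_{r'}[\mathcal S]+b[p']$. These have the same law.\qed

\section{General Analysis of PF-C}\label{app:oracle}

\subsection{Proof of Lemma~\ref{lem:rls}}

Coefficients beyond index $N$ vanish in all the minimizers involved, so write $f=(1,h)$ with $h\in\R^N$. Then $(f*Y)_j=Y_j+\ip h{k_j}$, where $k_j=(Y_{j-1},\dots,Y_0,0,\dots,0)$. Let
\[
\Sigma_j:=\lambda I+\sum_{i=1}^jk_ik_i^\top,\qquad w_j:=(1+k_j^\top\Sigma_{j-1}^{-1}k_j)^{-1}.
\]
If $y$ is the displacement of $h$ from the minimizer at time $j-1$, the objective at time $j$ equals
\[
\Opt_{j-1}(\lambda)+y^\top\Sigma_{j-1}y+(e_j(\lambda)+\ip y{k_j})^2 .
\]
Minimizing over $y$ gives $\Opt_j(\lambda)=\Opt_{j-1}(\lambda)+w_je_j(\lambda)^2$. Summing over $j$ proves the first claim.

Let $\mathbf K$ have rows $k_1,\dots,k_N$. The matrix determinant lemma gives $\prod_jw_j^{-1}=\det(I+\mathbf K\mathbf K^\top/\lambda)$. Now $\mathbf K$ is lower triangular Toeplitz, with entries $Y_{j-i}$. Let $f$ attain $\Opt_N(\lambda)$, and let $\mathbf L$ be the lower triangular Toeplitz matrix with entries $f_{j-i}$. Then $\det\mathbf L=1$, and $\mathbf L\mathbf K$ has entries $(f*Y)_{j-i}$. By the arithmetic--geometric mean inequality for eigenvalues,
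\begin{align*}
\det(I+\mathbf K\mathbf K^\top/\lambda)&=\det\big(\mathbf L\mathbf L^\top+\mathbf L\mathbf K(\mathbf L\mathbf K)^\top/\lambda\big)\\
&\le\Big(\frac{\|\mathbf L\|_{\HS}^2+\|\mathbf L\mathbf K\|_{\HS}^2/\lambda}{N}\Big)^N\le\Big(\frac{\Opt_N(\lambda)}\lambda\Big)^N .
\end{align*}
This is the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

The ratio $\Opt_N(\lambda)/\lambda$ is continuous and nonincreasing in $\lambda$, tends to $1$ as $\lambda\to\infty$, and is nondecreasing in $N$. So $\ell_k$ is well defined, $\cF_{2^k}$-measurable and nondecreasing in $k$. If $\|f\|_2^2\le63$ and $\lambda=2^k+\sum_{j\le2^k}(f*Y)_j^2$, then $\Opt_{2^k}(\lambda)\le\lambda+63\lambda$. This proves (b). We prove (a) in three steps.

\medskip\noindent\textbf{Step 1: Unclipped residuals.} Call block $k$ \emph{good} if $\ell_{k+1}\le16\ell_k$. Let $N=2^k$ and $\lambda=16\ell_k$. For a good block, $\Opt_{2N}(\lambda)\le64\lambda$. By Lemma~\ref{lem:rls}, at most $N/4$ indices $j\le2N$ have $w_j<64^{-8}$, and at most $N/4$ have $w_je_j(\lambda)^2>256\lambda/N$. So at least $N/2$ indices in the block satisfy
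\[
e_j^2\le64^8\cdot256\,\lambda/N=2^{60}\ell_k/N=\tau_j^2 .
\]
With $a_k:=4^k/\ell_k$, a good block therefore contributes at least $a_k/(2c_0)$ to the denominator of~\eqref{eq:est}.

\medskip\noindent\textbf{Step 2: Good blocks carry a constant fraction of $A_m$.} We have $a_0\le1$ and $a_{k+1}\le4a_k$. If block $k$ is not good, then $a_{k+1}\le a_k/4$. Hence
\[
A_m\le1+4\sum_{k<m\ \rm good}a_k+\frac{A_m}4 .
\]
When $A_m\ge4$, the sum over good blocks is at least $A_m/8$. The denominator of~\eqref{eq:est} is then at least $A_m/(16c_0)$.

\medskip\noindent\textbf{Step 3: The martingale.} Define
\[
\mu_j:=\tau_j^{-2}\big(Z_j\,\clip_{\tau_j}(e_j)-\theta\,\one\{|e_j|\le\tau_j\}\big).
\]
Both $\tau_j$ and $e_j-\zeta_j$ are $\cF_{j-1}$-measurable. For Lipschitz $h$, Gaussian integration by parts gives $\E[Z_jh(\zeta_j)]=\theta\,\E h'(\zeta_j)$, where both sides are zero if $\zeta_j=0$. It follows that $\E[\mu_j\mid\cF_{j-1}]=0$.

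Since $\tau_j\ge1$, we have $|\mu_j|\le(|Z_j|+|\theta|)/\tau_j$. So $\mu_j$ is conditionally subgaussian: for a universal $C$ and all real $\beta$,
\[
\E[e^{\beta\mu_j}\mid\cF_{j-1}]\le\exp(C\beta^2\sigma^2\tau_j^{-2}).
\]
Also $\sum_{j=2}^{2^m}\tau_j^{-2}\le A_m$. Put $x=\log(2/\delta)$ and $\beta=\sigma^{-1}\sqrt{x/\alpha}$; the case $\sigma=0$ is trivial. Apply Ville's inequality to the exponential supermartingales with parameters $\pm\beta$. With probability at least $1-\delta$, for all $m$,
\[
\Big|\sum_{j=2}^{2^m}\mu_j\Big|\le C\beta\sigma^2A_m+\frac x\beta .
\]
If $A_m\ge\alpha$, the right side is at most $(C+1)\sigma A_m\sqrt{x/\alpha}$. The error $\that_m-\theta$ equals $\sum_j\mu_j$ divided by the denominator of~\eqref{eq:est}, so Step~2 completes the proof.\qed

\section{Proof of Proposition~\ref{prop:energy}}\label{app:energy}

\noindent\textbf{Step 1: State-space form.} On $H=L^2(M)\oplus L^2(M)$, consider the orthogonal group
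\[
\mathcal R(t)=\begin{pmatrix}\cos t\Omega&\sin t\Omega\\-\sin t\Omega&\cos t\Omega\end{pmatrix},\qquad U:=\mathcal R(T).
\]
Let $\pi$ be the first coordinate map. Identify $\psi$ with $(\psi,0)$, and let $S$ act on both coordinates. Define $\cO:H\to L^2((0,T)\times M)$ by $(\cO v)(s)=\pi\mathcal R(T-s)v$, so that $\|\cO\|\le\sqrt T$. Let $F_i,\chi_i,W_i$ be the restrictions of $F,\chi,W$ to the $i$-th window, shifted to $(0,T)$. Then~\eqref{eq:V} reads
\[
Y_j=\ip q{U^j\psi}+\sum_{i=1}^j\ip{F_i}{\cO U^{j-i}\psi}+\sum_{i=1}^jW_i(\chi_i\cO U^{j-i}\psi).
\]
For a filter $f$, write $v(z)=\sum_kv_kz^k:=f(z)(I-zU)^{-1}\psi$. Convolving with $f$ gives
\begin{equation}\label{eq:filtered}
(f*Y)_j=\ip q{v_j}+\sum_{i=1}^j\ip{F_i}{\cO v_{j-i}}+\sum_{i=1}^jW_i(\chi_i\cO v_{j-i}).
\end{equation}
For localized sources, $\cO$ can be replaced here by $\one_K\cO$.

\medskip\noindent\textbf{Step 2: Choice of filter.} In the localized case, apply Lemma~\ref{lem:det} with $b=S\psi$ and $G=\one_K\cO S^{-1}$. The operator $S$ commutes with $\mathcal R(t)$, and $\pi\mathcal R(t)$ is a co-isometry, so $\|G\|_{\HS}^2=T\kappa^2$. For arbitrary support, apply the lemma with $b=S\psi$ and $G=0$, and set $K=M$ below. In both cases $\|f\|_2^2\le e^4$.

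Let $r^2=1-1/(2N)$, so that $r^{2j}\ge1/2$ for $j\le N$. Since $\|S^{-1}\|\le1$, the lemma gives $\sup_{|z|=r}\|v(z)\|^2\lesssim N\|S\psi\|^2$. It also gives
\[
\Gamma^2:=\sup_{|z|=r}\|\one_K\cO v(z)\|^2\lesssim
\begin{cases}T\kappa^2\|S\psi\|^2&\text{for localized sources,}\\ TN\|S\psi\|^2&\text{for arbitrary support.}\end{cases}
\]

\medskip\noindent\textbf{Step 3: The three terms.} We use Parseval's identity on the circle $|z|=r$. The first term of~\eqref{eq:filtered} satisfies
\[
\sum_{j\le N}\ip q{v_j}^2\le2\|q\|^2\sup_{|z|=r}\|v(z)\|^2\lesssim N\|q\|^2\|S\psi\|^2 .
\]
For $j\le N$, the second term is the $j$-th Taylor coefficient of the bilinear pairing of $\sum_{i=1}^NF_iz^i$ with $\one_K\cO v(z)$. Its squares therefore sum to at most
\[
2\Gamma^2\sum_{i=1}^N\|F_i\|^2=2\Gamma^2\cE(NT).
\]
The third term is centered and vanishes for $j=0$. For $1\le j\le N$, its variance is at most
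\[
\|\chi\|_\infty^2\sum_{k<N}\|\one_K\cO v_k\|^2\le2\|\chi\|_\infty^2\Gamma^2 .
\]
Adding the three contributions proves the proposition.\qed

\end{document}
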